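# The optimal distortion of embedding $\ell_1$ into $k$ dimensions, for even $k$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard way to embed an $n$-point metric into Euclidean $\mathbb R^k$ is to embed it into Hilbert space and then project at random. Each step costs some distortion. We show that, for subsets of $\ell_1$, a product of two such costs is unavoidable. For every even $k\le\log_2 n$ we construct $n$ points of $\ell_1$ on which every map into $\mathbb R^k$ has distortion $\Omega(\sqrt k\,n^{2/k})$. We also prove that distortion $O(\sqrt k\,n^{2/k})$ suffices for all $n$-point subsets of $\ell_1$. Both implied constants are absolute.

## 1 Introduction

Dasgupta and Gupta [6] used their proof of the Johnson–Lindenstrauss lemma to rederive a theorem of Matoušek [11]: projecting $n$ Euclidean points into $\mathbb R^k$, with $k=O(\log n)$, costs distortion $O(n^{2/k}\sqrt{\log n/k})$. Other metrics must first be embedded into Hilbert space. This costs a further $O(\log n)$ in general [3], and $O(\sqrt{\log n})$ for subsets of $\ell_1$ by a theorem of Chang, Naor and Ren [5].

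The known lower bounds treat the two steps separately. Enflo's cube [7] requires distortion $\Omega(\sqrt{\log n})$ in any dimension. Matoušek [11] obtained $\Omega(n^{1/\lceil k/2\rceil})$ from the van Kampen–Flores theorem. For arbitrary metrics, work of Abraham, Bartal and Neiman [1] and of Altschuler and Tikhomirov [2] shows that the worst distortion is of order $n^{\Theta(1/k)}\log n$, with the constant in the exponent left open.

This note combines the obstructions of Enflo and Matoušek in one example, and proves that the example is extremal. If $k\le\log_2n$, and $k$ is even or at least $\sqrt{\ln n}$, then the worst distortion of an $n$-point subset of $\ell_1$ in $\mathbb R^k$ is
$$\Theta(\sqrt k\,n^{2/k}).$$
At $k=\lfloor\ln n/\ln\ln n\rfloor$, for instance, this is $\Theta(\log^{5/2}n)$. In that dimension we know of no earlier lower bound better than $\Omega(\log^2n)$, even for arbitrary metrics.

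For arbitrary metrics and the same values of $k$, we place the answer between $\Omega(\sqrt k\,n^{2/k})$ and $O(k\,n^{2/k})$. We do not close this gap, nor the gap in the exponent for small odd $k$.

## 2 The lower bound

Throughout, $\|\cdot\|$ is the Euclidean norm and all implied constants are absolute. The distortion of an injective map is the product of its Lipschitz constant and that of its inverse.

**Theorem 2.1** *Let $k\ge1$, $n\ge2^k$ and $1\le p\le2$. There is a set of $n$ points in $\ell_p$ such that every embedding of it into $\mathbb R^k$ has distortion at least*
$$\frac1{1100}\,k^{1/p-1/2}\,n^{1/\lceil k/2\rceil}.$$

Following Matoušek, we discretize a complex that does not embed in $\mathbb R^k$, extend the given map continuously to the complex, and find a double point. The gain comes when we return from the double point to the discrete set. Rounding $k$ coordinates moves a point by about $k$ in $\ell_1$. If the coordinates are rounded independently at random, however, the image moves by only $O(\sqrt k)$.

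Let $l=\lceil k/2\rceil$, and let $m$ be a positive integer. Let $K$ consist of the nonnegative vectors in $\mathbb R^{2l+3}$ that have at most $l+1$ nonzero coordinates and coordinate sum $m(l+1)$. Thus $K$ is the $l$-skeleton of a $(2l+2)$-dimensional simplex. The van Kampen–Flores theorem [12, Theorem 5.1.1] says that every continuous map $K\to\mathbb R^{2l}$ identifies two points with disjoint supports.

Our example is the set $V$ of nonnegative integer vectors in $\mathbb R^{2l+3}$ that have at most $l+1$ nonzero coordinates and coordinate sum within $l+1$ of $m(l+1)$. For $x\in K$, form $z(x)$ by rounding each coordinate independently to a neighbouring integer, so that $\mathrm E\,z(x)=x$. Then $z(x)\in V$, and its support lies in that of $x$.

**Lemma 2.2**

*2.2a. $|V|\le(1100m)^l$.*

*2.2b. Suppose that $f:V\to\mathbb R^k$ satisfies $\|f(z)-f(z')\|\le1$ whenever $\|z-z'\|_1=1$. Then $F(x)=\mathrm E f(z(x))$ is continuous on $K$, and*
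$$\mathrm E\|f(z(x))-F(x)\|^2\le(l+1)/4 .$$

We prove the lemma in Section 4.

**Proof:** (Theorem 2.1)
Let $f:(V,\ell_p)\to\mathbb R^k$ have distortion $D$, and scale it to have Lipschitz constant 1. By Lemma 2.2b and the van Kampen–Flores theorem, there are $x,y\in K$ with disjoint supports and $F(x)=F(y)$. Round them independently. The two images have the same mean, so
$$\mathrm E\|f(z(x))-f(z(y))\|^2\le(l+1)/2 .$$
The rounded vectors have disjoint supports, of total size at most $2l+2$. By Hölder's inequality,
$$\mathrm E\|z(x)-z(y)\|_p\ \ge\ (2l+2)^{1/p-1}\,\mathrm E\|z(x)-z(y)\|_1\ =\ m(2l+2)^{1/p}.$$
Comparing the two estimates gives $D\ge2m(2l+2)^{1/p-1/2}$.

If $n\ge1100^l$, take $m=\lfloor n^{1/l}/1100\rfloor\ge n^{1/l}/2200$. Then $|V|\le n$ and $D$ is as large as claimed. If $n<1100^l$, use the cube $\{0,1\}^k$ instead. By Enflo's inequality [7], a 1-Lipschitz map sends some diagonal to a segment of length at most $\sqrt k$. The distortion is then at least $k^{1/p-1/2}$, which suffices. In either case, add arbitrary points to reach exactly $n$. ∎

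## 3 A matching upper bound

**Theorem 3.1** *For all $n,k\ge1$, every $n$-point subset of $\ell_1$ embeds into $\mathbb R^k$ with distortion $O(\sqrt k\,n^{2/k})$. For Euclidean sets the distortion can be taken to be $O(n^{2/k})$, and for arbitrary $n$-point metrics $O(k\,n^{2/k})$.*

For even $k\le\log_2 n$, this matches Theorem 2.1 at $p=1$ and $p=2$. It does so as well for odd $k$ between $\sqrt{\ln n}$ and $\log_2n$, since then $n^{2/k}\le e^2n^{2/(k+1)}$.

We keep the two-step plan of [6], but let the second step compensate for the first. The first step will contract a pair by more than $O(\sqrt k)$ only if its endpoints have few points near them. The second will give such pairs extra separation.

To make this precise, let $X$ be a Euclidean set of $n$ points. Put
$$\beta=10^{-4},\qquad a_j=ne^{-kj^2}\quad(j\ge0).$$
For $j\ge1$, let $\rho_j(x)$ be the least radius of a closed ball about $x$ containing at least $a_j$ points of $X$. These functions are 1-Lipschitz, are nonincreasing in $j$, and vanish once $a_j\le1$. Put $\rho_0=\infty$. The *level* of a pair $x\ne y$ is the largest $j\ge0$ such that
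$$\max\{\rho_j(x),\rho_j(y)\}\ge\beta^j\|x-y\|.$$

**Lemma 3.2** *For every Euclidean set $X$ of $n$ points there is a 1-Lipschitz map $F:X\to\mathbb R^k$ such that every pair of level $j$ satisfies*
$$\|F(x)-F(y)\|=\Omega(2^jn^{-2/k}\|x-y\|).$$

In an $n$-point metric space $(X,d)$, write $\mathrm{Ball}(x,s)$ for the closed ball, and put
$$T(x,s)=1+\frac1k\ln\frac{n}{|\mathrm{Ball}(x,s)|}.$$

**Lemma 3.3** *There are absolute constants $c_0,\gamma\in(0,1)$ with the following property. Let $\alpha=1/2$ if $X\subset\ell_1$, and $\alpha=1$ otherwise. Then there is a 1-Lipschitz map $h$ from $X$ into a Euclidean space such that, for all $x\ne y$,*
$$\|h(x)-h(y)\|\ge\frac{c_0\,d(x,y)}{k^\alpha\,T(x,\gamma d(x,y))^2}.$$

These two lemmas are also proved in Section 4.

**Proof:** (Theorem 3.1)
The Euclidean case follows from Lemma 3.2. In the other cases, take $h$ from Lemma 3.3 and apply Lemma 3.2 to $h(X)$. Fix $x\neq y$, and write $d=d(x,y)$ and $\Delta=\|h(x)-h(y)\|$. Let $j$ be the level of the pair $h(x),h(y)$. It suffices to show that $2^j\Delta=\Omega(d/k^\alpha)$.

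Put $T_i=T(x,\gamma^id)$, so that $\Delta\ge c_0d/(k^\alpha T_1^2)$. We may assume that $\Delta\le d/k^\alpha$ and that $T_1$ exceeds a large constant. The $T_i$ are bounded, so there is a first $i\ge1$ with $T_{i+1}\le2T_i$. Write $T=T_i$. Since $T\ge2^{i-1}T_1$, we have $\gamma^i\ge\gamma T^{-\log_2(1/\gamma)}$.

Let $j_0=\lfloor\sqrt T\rfloor-1$. As $T$ is large,
$$j_0^2<T-1,\qquad \beta^{j_0}\le\frac{c_0\gamma^i}{4T^2},\qquad 2^{j_0}\ge T^2 .$$
By Lemma 3.3, every $z\notin\mathrm{Ball}(x,\gamma^id)$ satisfies
$$\|h(x)-h(z)\|\ge\frac{c_0\gamma^id}{k^\alpha T_{i+1}^2}\ge\beta^{j_0}\Delta .$$
Also $|\mathrm{Ball}(x,\gamma^id)|=ne^{-k(T-1)}<a_{j_0}$. Hence $\rho_{j_0}(h(x))\ge\beta^{j_0}\Delta$. So $j\ge j_0$ and $2^j\ge T_1^2$, as required. ∎

## 4 Proofs of the lemmas

**Proof of Lemma 2.2:**

There are $\binom{2l+3}{l+1}\le16^l$ choices of $l+1$ coordinates to contain the support, and $2l+3\le5^l$ choices for the sum. Given these, the number of vectors is at most
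$$\binom{(m+1)(l+1)+l}{l}\le\binom{5ml}{l}\le(5em)^l.$$
Since $400e<1100$, part (a) follows.

The formula $F(x)=\sum_{z\in V}f(z)\prod_i(1-|x_i-z_i|)_+$ shows that $F$ is continuous. At most $l+1$ coordinates of $z(x)$ are random. If all but one are fixed, then $f(z(x))$ takes two values at distance at most 1, so its conditional variance is at most $1/4$. The Efron–Stein inequality, summed over the coordinates of $f$, bounds the total variance by the sum of the expected conditional variances. This proves part (b). ∎

**Proof of Lemma 3.2:**

We start with a random map and repair the pairs that it contracts too much, one at a time, by displacing a small ball about an endpoint. Many repairs may be needed, but we show that they are unlikely to interfere with each other.

*Nets and bumps.* We use density nets, as in [4]. For $j\ge1$, scan $X$ in increasing order of $\rho_j$. Keep a point $c$ if $\mathrm{Ball}(c,\rho_j(c))\subset X$ is disjoint from the corresponding balls of the points already kept. The resulting set $N_j$ has at most $e^{kj^2}$ points, and
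$$\text{every }x\text{ has a }c\in N_j\text{ with }\rho_j(c)\le\rho_j(x)\text{ and }\|x-c\|\le2\rho_j(x).\tag{1}$$
Let $U_j(x)=\{z\in X:\|z-x\|<\rho_j(x)\}$, so that $|U_j(x)|\le a_j$ for all $j\ge0$.

A *bump of level $j\ge1$* is an index $b=(j,c)$ with $c\in N_{j+1}$ and $\rho_{j+1}(c)<\rho_j(c)/100$. It carries the 1-Lipschitz function
$$\varphi_b(z)=\big(\rho_j(c)/100-\|z-c\|\big)_+ ,$$
and it *covers* $z$ if $\varphi_b(z)>0$. In that case $\rho_j(z)\ge0.99\rho_j(c)$, so $\mathrm{Ball}(c,\rho_{j+1}(c))\subset U_j(z)$. These balls are disjoint for distinct $c$. Therefore
$$\text{at most }a_j/a_{j+1}\le e^{3kj}\text{ bumps of level }j\text{ cover any given point.}\tag{2}$$

Write each pair of level $j$ as $A=(x,y)$, with $\rho_j(x)\ge\rho_j(y)$. Put $d_A=\|x-y\|$, and for any map $G$ put $G[A]=G(x)-G(y)$. Call $A$ *short* if $y\in U_j(x)$, and *long* otherwise. There are at most $na_j$ short pairs of level $j$, and all pairs of level 0 are short.

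Suppose that $A$ is long, and let $\rho=\rho_j(x)$. Then $\beta^jd_A\le\rho\le d_A$ and $\rho_{j+1}(x)<\beta\rho$. Choose $c\in N_{j+1}$ for $x$ by (1). Then $\|x-c\|\le2\beta\rho$ and $|\rho_j(c)-\rho|\le2\beta\rho$. So $b(A)=(j,c)$ is a bump, and
$$\varphi_{b(A)}(z)\ge\frac\rho{400}\ \text{ if }\|z-x\|\le\frac\rho{200},\qquad \varphi_{b(A)}(z)=0\ \text{ if }\|z-x\|\ge\frac\rho{50}.\tag{3}$$

*Bending the set.* A linear map contracts parallel differences simultaneously. We therefore bend $X$, so that a difference can remain nearly parallel to that of $A$ only if the bump of $A$ separates its endpoints.

**Claim.** *For each $j\ge1$ there is a 2-Lipschitz map $G_j:X\to\mathbb R^{q_j}$, with $q_j=O(kj^2)$, such that every pair $B$ of level at most $2j$ satisfies the following.*

*(a) $\|G_j[B]\|\ge d_B/3$.*

*(b) For each long pair $A$ of level $j$, either $|\varphi_{b(A)}[B]|\ge\beta^{2j}d_B$, or*
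$$\|G_j[A]-\mu G_j[B]\|\ge\beta^{4j}d_A\quad\text{for all real }\mu .$$

We first construct a map with no restriction on the dimension. Let $\lambda=\beta^{2j}$ and $r(z)=\lambda\rho_j(z)$. For points $z,z'$, abbreviate $r=r(z)$, $r'=r(z')$ and $\delta=\|z-z'\|$. There are vectors $\Psi(z)$ with
$$\langle\Psi(z),\Psi(z')\rangle=\frac{2r^2r'^2}{\delta^2+r^2+r'^2}=2\int_0^\infty r^2e^{-tr^2}\cdot r'^2e^{-tr'^2}\cdot e^{-t\delta^2}\,dt,$$
because the Gaussian kernel is positive semidefinite. (The fraction is read as 0 when $rr'=0$.) We have $\|\Psi(z)\|=r$, and for $z\ne z'$,
$$\tfrac12\min\{\delta^2,r^2+r'^2\}\ \le\ \|\Psi(z)-\Psi(z')\|^2=\frac{(r^2+r'^2)\delta^2+(r^2-r'^2)^2}{\delta^2+r^2+r'^2}\ \le\ 3\delta^2 .\tag{4}$$
Thus $\Gamma(z)=(z,\Psi(z))$ is noncontracting and 2-Lipschitz.

Fix a long pair $A=(x,y)$ of level $j$. Put $\rho=\rho_j(x)$ and $s=r(x)$, so that $\beta^{3j}d_A\le s\le10^{-8}d_A$. Suppose that, for some pair $B$ and some $\mu$,
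$$\|\Gamma[A]-\mu\Gamma[B]\|\le s/4.\tag{5}$$
We show that the first alternative in (b) holds. The first component of (5) gives $d_A/2\le|\mu|d_B\le2d_A$. We test the second component against the unit vector $\Psi(x)/s$. Define
$$f(z)=\langle\Psi(x),\Psi(z)\rangle/s=2s\,w(z)^2,$$
where $w=r/Q$ and $Q(z)=(\|z-x\|^2+s^2+r(z)^2)^{1/2}$. Then $0\le f\le2s$ and $f(x)=s$.

Let $W=\{z:\|z-x\|\ge\rho/200\}$. On $W$ we have $Q\ge\rho/200$, and $w\le201\lambda$ because $r(z)\le\lambda(\rho+\|z-x\|)$. Since $r$ is $\lambda$-Lipschitz and $Q$ is 2-Lipschitz, points $z,z'\in W$ satisfy
$$|w(z)-w(z')|\le\frac{(\lambda+402\lambda)\delta}{\rho/200},\qquad\text{and hence}\qquad|f(z)-f(z')|\le\frac{10^8\lambda^2s\,\delta}{\rho}.$$
As $y\in W$, we have $f(y)\le s/4$. So (5) gives $|\mu f[B]|\ge s/2$. It follows that $|\mu|\ge1/4$ and $d_B\le8d_A$.

If both endpoints of $B$ were in $W$, we would have $|\mu f[B]|\le2\cdot10^8\beta^{3j}s<s/2$. So one endpoint is within $\rho/200$ of $x$. Suppose that the other is within $\rho/50$ of $x$. Then $d_B\le d_A/40$, so $|\mu|\ge20$. Moreover $r\ge0.98s$ at both endpoints, and (4) gives
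$$\|\mu\Psi[B]\|\ge\min\{d_A/2,\,20s\}/\sqrt2>3s .$$
This contradicts (5), since $\|\Psi[A]\|\le r(x)+r(y)\le2s$. We conclude from (3) that
$$|\varphi_{b(A)}[B]|\ge\rho/400\ge\beta^jd_B/3200\ge\beta^{2j}d_B.$$

Next we reduce the dimension by projecting a net and extending, a device also used in [8]. Let $N=N_{4j}$. Pairs of differences of points of $\Gamma(N)$ span at most $|N|^4$ subspaces, each of dimension at most two. Take an orthonormal basis of each. Apply the Johnson–Lindenstrauss lemma [6], with $\epsilon=1/10$, to all these vectors, their negatives and the origin. After rescaling, we get a linear map $P$ into $O(kj^2)$ dimensions with $\|v\|/2\le\|Pv\|\le\|v\|$ on each of the subspaces. By Kirszbraun's theorem, the restriction of $P\Gamma$ to $N$ extends to a 2-Lipschitz map $G_j$ on $X$.

Let $B$ have level at most $2j$. By (1), its endpoints are within $2\beta^{4j}d_B$ of points $c,c'\in N$. Put $v_B=(\Gamma(c)-\Gamma(c'))/d_B$ and $\eta=8\beta^{4j}$. Then
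$$\|\Gamma[B]/d_B-v_B\|\le\eta,\qquad\|G_j[B]/d_B-Pv_B\|\le\eta .$$
Hence $\|G_j[B]\|/d_B\ge(1-\eta)/2-\eta\ge1/3$, which is (a). If the first alternative in (b) fails, then (5) fails for every $\mu$, and so
$$\Big\|\frac{G_j[A]}{d_A}-\mu\frac{G_j[B]}{d_B}\Big\|\ \ge\ \frac12\|v_A-\mu v_B\|-\eta(1+|\mu|)\ \ge\ \frac{\beta^{3j}}8-\frac32\eta(1+|\mu|).$$
For $|\mu|\le9$ this is at least $\beta^{4j}$. For $|\mu|>9$ the left side is at least $9/3-2=1$. This proves the claim.

*The repairs.* Let $J\ge1$ bound the levels of all pairs and bumps. Take a $k\times q_j$ matrix $M_j$ for each $j\le J$ and a vector $g_b\in\mathbb R^k$ for each bump, all with independent $N(0,1/k)$ entries. For a set $S$ of bumps, define
$$F_S(z)=\sum_{j=1}^J2^{-j}M_jG_j(z)+\sum_{b=(j,c)\in S}2^{-j}\varphi_b(z)\,g_b .$$
Let $\theta>0$ be a small absolute constant. Call a pair $B$ of level $i$ *bad* if $\|F_S[B]\|\le2^i\theta n^{-2/k}d_B$.

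Start with $S=\emptyset$. While there is a bad pair, choose one, $B$, of least level $i$, breaking ties in a fixed order. Then proceed as follows.

1. Abort if some previously repaired pair $A=(x,y)$ has level $j\ge i/2$ and $U_j(x)$ contains an endpoint of $B$.
2. Otherwise, abort if $B$ is short.
3. Otherwise, *repair* $B$ by adding $b(B)$ to $S$.

Suppose that $B$ has lower level than the most recently repaired pair $A$. Then $B$ was not bad when $A$ was chosen, so $b(A)$ covers an endpoint of $B$. By (3), rule 1 applies with this $A$. In particular, the levels of repaired pairs never decrease.

Now consider a repair of $(x,y)$ at level $j$ and a later repair of $(x',y')$ at level $j'\ge j$. If their bumps cover a common point, then
$$\|x-x'\|<\frac{\rho_j(x)+\rho_{j'}(x')}{50}\le\frac{2\rho_j(x)+\|x-x'\|}{50}.$$
So $x'\in U_j(x)$, and since rule 1 did not apply,
$$j'>2j.\tag{6}$$
Thus no bump is added twice, and the procedure terminates.

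The *trace* of $S$ at $z$ is the set of bumps in $S$ that cover $z$. Suppose that all levels in $S$ are at most $L$. By (6), the levels in a trace are distinct and sum to at most $2L$. By (2), the trace at $z$ therefore belongs to a fixed list of at most
$$2^Le^{6kL}\le e^{7kL}\tag{7}$$
sets. This list does not depend on the Gaussian variables.

*The probability of aborting.* Place all the $M_j$ and $g_b$ side by side in one matrix $M$. Once a pair $B$ and the traces at its endpoints are fixed, $F_S[B]=Mv$ for a fixed vector $v$. The Gaussian density and the bound $(2\pi e/k)^{k/2}$ for the volume of the unit ball show that $Mv$ lies in any given ball of radius $\xi$ with probability at most $(\sqrt e\,\xi/\|v\|)^k$. Conditioning on $Mu$ and using the component of $v$ orthogonal to $u$, we get
$$\Pr\big[\|Mu\|\le\xi,\ \|Mv\|\le\xi'\big]\le\Big(\frac{e\,\xi\xi'}{\mathrm{area}(u,v)}\Big)^k,\tag{8}$$
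where $\mathrm{area}(u,v)=\|u\|\,\mathrm{dist}(v,\mathbb Ru)=\|v\|\,\mathrm{dist}(u,\mathbb Rv)$.

Suppose that we abort by rule 2 at level $i$. Then all levels in $S$ are at most $i$. There are at most $na_i$ choices for $B$ and $e^{14ki}$ for its two traces. Part (a) of the claim, for $G_{\max\{i,1\}}$, gives $\|v\|\ge2^{-i}d_B/6$. So this event has probability at most
$$na_i\,e^{14ki}\,\big(10\cdot4^i\theta n^{-2/k}\big)^k=\big(\theta e^{-i^2+O(i+1)}\big)^k.\tag{9}$$

Suppose instead that we abort by rule 1. We can choose $A$, of level $j$, so that all levels in $S$ are at most $2j$. Indeed, if $i$ is below the level of the last repaired pair, we take that pair. Otherwise all levels in $S$ are at most $i\le2j$.

For a given $j$, there are at most $n^2$ choices for $A$ and $na_j$ for $B$. Record the two traces for $A$ when it was chosen, and the two traces for $B$ when we abort. By (7) there are at most $e^{56kj}$ possibilities. Fix any combination that can occur. The differences that made $A$ and $B$ bad are then $Mu$ and $Mv$, for fixed vectors $u$ and $v$.

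By part (a), $\|u\|\ge2^{-j}d_A/3$ and $\|v\|\ge2^{-j}d_B/3$. The bump $b(A)$ was absent when $A$ was chosen and present when $B$ was chosen. So its coordinate is $0$ in $u$ and $2^{-j}\varphi_{b(A)}[B]$ in $v$. The first alternative of (b) therefore gives $\mathrm{dist}(v,\mathbb Ru)\ge2^{-j}\beta^{2j}d_B$. The second gives $\mathrm{dist}(u,\mathbb Rv)\ge2^{-j}\beta^{4j}d_A$. In both cases
$$\mathrm{area}(u,v)\ge4^{-j}\beta^{4j}d_Ad_B/3 .$$
By (8), the probability of aborting by rule 1 with this $j$ is at most
$$n^3a_j\,e^{56kj}\,\big(3e\cdot32^j\beta^{-4j}\theta^2n^{-4/k}\big)^k=\big(\theta^2e^{-j^2+O(j)}\big)^k.\tag{10}$$
Choose the absolute constant $\theta$ so that the bases of the $k$-th powers on the right of (9) and (10) sum, over all $i$ and $j$, to at most $1/4$. Then, with probability at least $3/4$, the procedure ends with no bad pair.

*The Lipschitz constant.* By (6), each point is covered by at most one bump of $S$ at each level. So the Lipschitz constant of $F_S$ is at most
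$$\Lambda=\sum_{j=1}^J2^{1-j}\Big(\|M_j\|_{\rm op}+\max_{b\text{ of level }j}\|g_b\|\Big),$$
where an empty maximum is 0. Standard Gaussian estimates give
$$\mathrm E\|M_j\|_{\rm op}\le1+\sqrt{q_j/k}=O(j),\qquad \mathrm E\max_b\|g_b\|\le1+\sqrt{2\ln|N_{j+1}|/k}=O(j).$$
Hence $\mathrm E\Lambda=O(1)$. With probability at least $1/2$, the procedure succeeds and $\Lambda\le4\mathrm E\Lambda$. For such an outcome, $F=F_S/(4\mathrm E\Lambda)$ is the required map. ∎

**Proof of Lemma 3.3:**

We use the random zero sets of Chang, Naor and Ren. There is an absolute constant $\sigma\in(0,1/8]$ such that, for each $\tau>0$, some random nonempty set $Z_\tau\subset X$ satisfies
$$\Pr\big[y\in Z_\tau\text{ and }d(x,Z_\tau)\ge\sigma\tau g^{-\alpha}\big]\ge\sigma,\qquad g=1+\ln\frac{|\mathrm{Ball}(x,\tau/\sigma)|}{|\mathrm{Ball}(x,\sigma\tau)|},\tag{11}$$
whenever $d(x,y)\ge\tau$. For $\alpha=1/2$ this follows from [5, Theorem 1], which applies because the square root of an $\ell_1$ metric is Euclidean. For $\alpha=1$ it follows from [5, Theorem 4].

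We combine the scales by measured descent [9, 10], with weights in the spirit of the scaling embeddings of [1]. For integers $t\ge0$, put $n_t=n(3/4)^t$. Let $R_t(z)$ be the least radius of a ball about $z$ with at least $n_t$ points. For each integer power $\tau$ of 2, let $\chi_\tau(r)$ be the distance from $r$ to the complement of the interval $(\sigma\tau/2,\,2\tau/\sigma)$. Regard the random variable
$$\psi_{t,\tau}(z)=\min\{d(z,Z_\tau),\ \chi_\tau(R_t(z))\}$$
as a vector in $L_2$.

The maps $R_t$ and $\psi_{t,\tau}$ are 1-Lipschitz. For fixed $z$ and $t$, only $O(1)$ of the vectors $\psi_{t,\tau}(z)$ are nonzero. So $H_t=(R_t,(\psi_{t,\tau})_\tau)$ is $O(1)$-Lipschitz, and it vanishes once $n_t\le1$. Define
$$h=\bigoplus_{t\ge0}\frac{\sqrt k}{k+t}\,H_t .$$
The squared weights sum to at most 2, so $h$ is $O(1)$-Lipschitz.

Fix $x\ne y$, and choose $\tau$ with $\tau\le d(x,y)<2\tau$. Put
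$$u=|\mathrm{Ball}(x,\sigma\tau)|,\qquad v=|\mathrm{Ball}(x,\tau/\sigma)|,\qquad T=T(x,\sigma d(x,y)/2).$$
Then $\ln(n/u)\le k(T-1)$, and so $g\le kT$. Every $t$ with $n_t>3u/4$ satisfies $t\le4kT$, and thus has weight at least $1/(5\sqrt k\,T)$.

Suppose first that $v<4u/3$. The set $\mathrm{Ball}(y,\tau/2)$ lies in $\mathrm{Ball}(x,\tau/\sigma)\setminus\mathrm{Ball}(x,\sigma\tau)$, so it has fewer than $u/3$ points. Take $t$ with $3u/4<n_t\le u$. Then $R_t(x)\le\tau/8$ and $R_t(y)>\tau/2$, which gives $\|h(x)-h(y)\|=\Omega(\tau/(\sqrt k\,T))$.

If instead $v\ge4u/3$, there are $\Omega(g)$ indices $t$ with $u<n_t\le v$. For each of them $\sigma\tau<R_t(x)\le\tau/\sigma$, so $\chi_\tau(R_t(x))\ge\sigma\tau/2$. By (11), $\|\psi_{t,\tau}(x)-\psi_{t,\tau}(y)\|=\Omega(\tau g^{-\alpha})$. Summing squares gives
$$\|h(x)-h(y)\|=\Omega\Big(\frac{\tau g^{1/2-\alpha}}{\sqrt k\,T}\Big)=\Omega\Big(\frac{\tau}{k^\alpha T^2}\Big).$$
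In both cases the lemma follows, with $\gamma=\sigma/2$, after dividing $h$ by a constant. ∎
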